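# Horizon-Independent Riemannian Real-Time Optimization

Claude

*Autonomous unpublished manuscript*

### Stagewise Quadratic Tracking Under Degeneracy

**Abstract.** Real-time iteration follows the solution of an optimal control problem whose data change at each measurement. This paper proves a stagewise quadratic tracking recurrence for problems on manifolds with dependent active constraints. Its constants and its radius are independent of the horizon length $H$, and an error at one stage enters the bound at another with a weight that decays exponentially in their distance. The hypotheses are uniform smoothness, a bounded multiplier, independent equality rows, a uniform singular-value bound for independent sets of nearly active rows, and a uniform strong second-order condition. The feedback step solves two strictly convex quadratic programs on one frozen model. Unlike the tracking theorem of Kungurtsev, the result needs no Mangasarian–Fromovitz qualification, finite event partition, task coverage or assumed multiplier reset. Consider also a shrinking horizon in which each stage's data and solution move by at most $h$ per sample, with $H^2h$ small. The first control is then accurate to $O(h^2)$ with an average of $\log^*H+O(1)$ stage evaluations per sample, in place of order $H$. For deterministic methods and data with Lipschitz second derivatives, this count is optimal up to the additive constant.

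## 1 Introduction

Nonlinear model predictive control of a robot poses, at every sample, an optimal control problem whose variables include points of rotation groups and tori. Real-time iteration (RTI) replaces the solution of this problem by one sequential quadratic programming (SQP) correction of the previous trajectory [4]. Two features complicate the analysis. Contact and collision constraints can have dependent gradients, so multipliers can jump between samples. Horizons can exceed a thousand stages, so the growth of the constants with the horizon matters. This paper treats the two features together.

Let $r_j$, a point of a Riemannian manifold $\mathcal M_j$, collect the control on interval $j$ and the state that it produces. The block $r_0$ is measured, and $t_j$ is the parameter of stage $j$. The multiple-shooting problem on $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_H$ is

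$$
\min_{r\in\mathcal M}\ f(r)=\sum_{j=1}^H f_j(r_{j-1},r_j,t_j)
\quad\text{subject to}\quad c_i(r)=0\ (i\in E),\qquad c_i(r)\le0\ (i\in I).
\tag{1}
$$

Each row $i$ belongs to one stage $j=j(i)$ and depends only on $(r_{j-1},r_j,t_j)$. The applied control is part of $r_1$.

For a parallel working-set method, Kungurtsev [12, Theorem 6.7] proves the recurrence

$$
e_{k+1}\le C\bigl[(B_Se_k+a_k)^2+\eta_k\bigr].
\tag{2}
$$

Here $e_k$ is the error at sample $k$, $B_S$ is a Lipschitz constant of the horizon shift, $a_k$ collects the data change and the shift defects, and $\eta_k$ collects numerical defects. The theorem assumes the Mangasarian–Fromovitz constraint qualification (MFCQ), a relaxed constant-rank qualification and the strong second-order sufficient condition (SSOSC). It further assumes that the active set changes finitely often, that Lipschitz multiplier resets are supplied, and that the method finishes on a working set that is valid at the exact solution [12, Assumptions 6.3 and 6.6]. The errors in (2) are distances between whole trajectories. A drift of size $h$ in every stage therefore gives $a_k=\sqrt H\,h$, and a defect in the last stage is charged in full to the applied control. The dependence of $C$ on $H$ is not examined.

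Related work falls into three groups. Tracking estimates under strong regularity appear in [5, 21], and a multiplier-jump step for dual-degenerate paths appears in [13]. For a fixed degenerate problem, fast convergence is obtained by stabilization [9, 10, 19] or by Fischer's auxiliary quadratic program (QP) for the multiplier [6]. A Riemannian stabilized method is given in [20]. These analyses do not address the horizon.

A second group establishes exponential decay of sensitivity, for equality-constrained dynamics [11, 14], for inequalities with independent active gradients [17], and for linear programs with uniformly conditioned bases [18]. The closest tracking result is that of Na and Anitescu [15], who combine this decay with one Newton step per horizon. They treat equality constraints only and need a sufficiently large lag between consecutive horizons. A third group saves work by relinearizing only some stages [1, 8].

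The method developed here combines Fischer's auxiliary QP with the stabilization of Wright and Hager, using a separate stabilization parameter for each stage. The results are the following.

1. Under Assumption 3.1, and for stage errors below a fixed threshold, the error $e^k_j$ of stage $j$ satisfies
$$
e^{k+1}_j\le C\max_l\ e^{-2\kappa|j-l|}\bigl[(B_Se^k_l+a^k_l)^2+\eta^k_l\bigr].
\tag{3}
$$
The constants $C$ and $\kappa>0$ and the threshold are independent of $H$. The Karush–Kuhn–Tucker (KKT) residual obeys the same bound (Theorem 5.5 and Corollary 5.6).

2. Assumption 3.1 concerns the problem alone. For a fixed horizon it follows from the smoothness, qualification and second-order conditions of [12], with constant rank understood jointly in the variables and the parameter (Proposition 3.2). The finite partition, the resets and the coverage hypothesis are not needed, and MFCQ may fail.

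3. On a shrinking horizon with drift $h$ and $H^2h$ small, the applied control has error $O(h^2)$ when each stage is evaluated $\log^*H+O(1)$ times in the whole run. No deterministic method achieves this accuracy on the whole class with fewer than $\log^*H-O(1)$ evaluations per stage on average (Theorems 6.2 and 6.3).

The feedback step differs from that of [12], and no claim is made about the latter without its hypotheses. The multiplier error is measured against a multiplier supported on rows that are active up to the second-order error.

## 2 Background

### 2.1 Stagewise norms

For a vector $u$ indexed by tangent coordinates or by rows, let $|u|_j$ be the Euclidean norm of its stage-$j$ block. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. A *profile* is a nonnegative vector indexed by stages. For a row $i$ and a profile $\omega$, write $\omega_i=\omega_{j(i)}$. A positive profile is *$\kappa$-slow* if $\omega_j\le e^{\kappa|j-l|}\omega_l$ for all $j,l$. Define

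$$
\|u\|_\omega=\max_j\frac{|u|_j}{\omega_j},\qquad
\|u\|_\infty=\max_j|u|_j,\qquad
\operatorname{env}(a)_j=\max_l e^{-\kappa|j-l|}a_l .
$$

If $a\ne0$, then $\operatorname{env}(a)$ is the smallest $\kappa$-slow profile above $a$. Sums of $\kappa$-slow profiles are $\kappa$-slow, and their squares are $2\kappa$-slow.

A matrix is *banded* if its $(j,l)$ block vanishes for $|j-l|>1$. We write $u=O(\omega)$ if $\|u\|_\omega\le C$. For a banded matrix, $X=O(\omega)$ means that block row $j$ has norm at most $C\omega_j$. If $s$ and $\omega$ are $1$-slow, $s\le\delta$ and $X=O(s)$, then $X^\top=O(s)$ and

$$
\|Xu\|_{s\omega}\le C\|u\|_\omega,\qquad
\|Xu\|_\omega\le C\delta\|u\|_\omega,\qquad
\|X\|\le C\delta .
\tag{4}
$$

### 2.2 Multiplier jumps

A multiplier carried over from the previous sample can destroy second-order accuracy. Consider

$$
\min\ x_1+x_2+x_1^2\quad\text{subject to}\quad
x_1\ge0,\quad x_2\ge0,\quad x_1+x_2-(x_1-x_2)^2\ge t .
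$$

At $t=0$ the solution is the origin, and $(1,1,0)$ is a multiplier. At $t=h>0$ the solution is $(2h/5,3h/5)+O(h^2)$. The SQP step from the old primal–dual pair returns $(0,h)$, because its Hessian omits the curvature of the third constraint. The error is of first order, although MFCQ, constant rank and SSOSC hold. The step of Section 4 therefore computes its own multiplier before it assembles the Hessian.

## 3 Stage-Structured Riemannian Nonlinear Program

**Lagrangian and residual.** Let $L(r,y)=f(r)+y^\top c(r)$, with $y_I\ge0$. The KKT residual of stage $j$ is

$$
\chi_j(r,y)=|\operatorname{grad}L(r,y)|_j+|c_E(r)|_j+|\min(y_I,-c_I(r))|_j .
$$

Each $\mathcal M_j$ carries a retraction, and $R$ is the product retraction. Tangent spaces are represented in orthonormal frames, and $d$ denotes Riemannian distance.

**Regularity and optimality conditions.**

**Assumption 3.1 (Uniform regularity at a solution).** The point $r_*$ is a KKT point of (1). The following conditions hold with positive constants $n,L_0,\delta_0,M,\epsilon,\gamma,\tau,\alpha$.

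1. *Smooth stages.* Each stage has at most $n$ variables and $n$ rows. Whenever $\max_jd(\bar r_j,r_{*,j})\le\delta_0$, each $R_{\bar r_j}$ maps the ball of radius $3\delta_0$ diffeomorphically onto a set containing $r_{*,j}$. This map and its inverse are $2$-Lipschitz. On these balls the pullbacks of each $f_j$ and $c_i$ have first and second derivatives bounded by $L_0$, and their second derivatives are $L_0$-Lipschitz.

2. *One bounded multiplier.* There is a KKT multiplier $y^*$ with $y^*_i\le M/2$ for $i\in I$.

3. *Strict working sets.* Let $N=E\cup\{i\in I:c_i(r_*)\ge-\epsilon\}$. Call $W$ *strict* if $E\subseteq W\subseteq N$ and the rows of $Dc_W(r_*)$ are independent. The set $E$ is strict, and every strict $W$ satisfies $\|Dc_W(r_*)^\top v\|\ge\gamma\|v\|$ for all $v$.

4. *Uniform SSOSC.* Let $\Lambda$ consist of the vectors $y$ supported on $N$ with $\operatorname{grad}L(r_*,y)=0$ and $0\le y_i\le M$ for $i\in I$. Put $S(y)=E\cup\{i\in I:y_i\ge\tau\}$. Then
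$$
\langle w,\operatorname{Hess}L(r_*,y)[w]\rangle\ge\alpha\|w\|^2
\qquad\bigl(y\in\Lambda,\ w\in\ker Dc_{S(y)}(r_*)\bigr).
$$

In words, nearly active rows may be dependent, but an independent selection must be well conditioned. Item 3 follows from uniform linear independence of the rows of $N$. It also holds, uniformly in $H$, for fully actuated dynamics with a uniformly surjective control Jacobian and polyhedral state constraints with a fixed matrix. There the control columns bound $v_E$, and each stage offers only finitely many independent sets of inequality rows. The polyhedra may have degenerate vertices or empty interior.

Some condition of this kind is needed for horizon independence. With the constraints $r_j=r_{j-1}$, an error $\eta$ in every constraint value moves the last stage by $H\eta$.

**Proposition 3.2 (Fixed horizon).** *Fix $H$. Let $r_*(t)$ be a continuous family of KKT points over a compact set of data $t$, which includes $r_0$. Suppose the problem functions have Lipschitz second derivatives near its graph, and that the following hold.*

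- *The equality gradients are independent, and each $r_*(t)$ has a multiplier with $y_i\le M/2$ for $i\in I$.*
- *For every multiplier, the Lagrangian Hessian is positive definite on the null space of the equality rows and the rows with positive multiplier.*
- *For every $t_0$ and every set $W\supseteq E$ of rows active at $t_0$, the rank of $Dc_W(r_*(t),t)$ is constant for $t$ near $t_0$.*

*Then Assumption 3.1 holds with constants independent of $t$.*

*Proof.* Item 1 follows from compactness, and item 2 is assumed. Items 3 and 4 become weaker when $\epsilon,\gamma,\tau,\alpha$ decrease. Suppose one of them fails at $t_k$ with these four constants equal to $1/k$, and pass to a subsequence with $t_k\to t_0$.

If item 3 fails, the offending strict set $W$ may be taken constant. Its rows are active at $t_0$. They are independent at $t_k$, and hence at $t_0$. This contradicts the convergence of their least singular value to zero.

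If item 4 fails, let $y^k$ and a unit vector $w^k$ witness the failure. The $y^k$ are bounded, because the equality rows are independent. A limit $y$ is a KKT multiplier at $t_0$, and every inequality with $y_i>0$ eventually belongs to $S(y^k)$. A limit of $w^k$ contradicts the second hypothesis. ∎

Uniform MFCQ implies the first hypothesis for some $M$. The third follows from the relaxed constant-rank qualification on common neighborhoods in $(r,t)$, which is how we read [12, Assumption 6.3]. It is weaker, since it restricts ranks only along the solution family. Any nonlinear program is a one-stage instance of (1), so the fixed-horizon statement also covers shared variables such as a free final time.

## 4 Stagewise Stabilized Parametric Pathfollowing

### 4.1 Frozen tangent model

Let $\bar r$ be the shifted seed. Write $\hat f$, $\hat c$ and $\hat L$ for the pullbacks by $R_{\bar r}$. A frozen model consists of vectors $g$ and $c^0$, a banded matrix $J$, and symmetric approximations of the Hessians of the stage functions at zero. The Lagrangian Hessian assembled from them with multiplier $y$ is $Q(y)$.

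The model has *accuracy* $\vartheta$, a profile, if the stage-$j$ blocks of

$$
g-\nabla\hat f(0),\qquad c^0-\hat c(0),\qquad J-D\hat c(0)
$$

have norm at most $\eta_j=\vartheta_j^2$, and the Hessians of stage $j$ have error at most $\vartheta_j$. An exact model has $\vartheta=0$. The two programs below may use different models of the same accuracy. Residuals of the QP solves can therefore be counted as errors in $g$ and $c^0$.

### 4.2 Reset program

The first program is an $\ell_1$ form [7] of the auxiliary QP of [6]:

$$
\min_p\ g^\top p+\tfrac12\|p\|^2+M\sum_{i\in I}\max(c^0_i+J_ip,\,0)
\quad\text{subject to}\quad c^0_E+J_Ep=0 .
\tag{5}
$$

With $q=c^0+Jp^1$, its solution $p^1$ and multipliers $y^1$ are characterized by

$$
g+p^1+J^\top y^1=0,\qquad q_E=0,\qquad
y^1_i\in\operatorname*{arg\,max}_{0\le x\le M}xq_i\quad(i\in I).
\tag{6}
$$

Any multiplier may be used.

### 4.3 Corrector program

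Set

$$
\sigma=\operatorname{env}(|p^1|+\vartheta),\qquad T=\{i\in I:y^1_i\ge\tau/2\}.
\tag{7}
$$

Let $\psi_i(x)=x$ for $i\in T$, and let $\psi_i(x)=\max(x,0)$ otherwise. The corrector is

$$
\min_p\ g^\top p+\tfrac12p^\top Q(y^1)p+\sum_{i\in I}\frac{\sigma_i}2\,
\psi_i\Bigl(y^1_i+\frac{c^0_i+J_ip}{\sigma_i}\Bigr)^2
\quad\text{subject to}\quad c^0_E+J_Ep=0 .
\tag{8}
$$

At its solution $p^+$, let $y^+_i$ be the value of $\psi_i$ for $i\in I$, and let $y^+_E$ be the equality multiplier. Let $\Sigma$ be diagonal, with entries $\sigma_i$ on $I$ and zero on $E$. With $q^+=c^0+Jp^+-\Sigma(y^+-y^1)$, the optimality conditions are

$$
g+Q(y^1)p^++J^\top y^+=0,\qquad q^+_{E\cup T}=0,\qquad
\min(y^+_i,-q^+_i)=0\quad(i\in I\setminus T).
\tag{9}
$$

Both programs become banded QPs when one auxiliary variable is added per inequality.

**Algorithm 1 (One feedback step).**
*Require:* a seed $\bar r$, a model of accuracy $\vartheta$, and the parameters $M,\tau,\kappa$.

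1. Solve (5) for $(p^1,y^1)$.
2. Form (7). If $\sigma=0$, return $(r^+,y^+)=(\bar r,y^1)$.
3. Solve (8) for $(p^+,y^+)$.
4. Return $r^+=R_{\bar r}(p^+)$ and $y^+$.

No multiplier or working set has to be passed from one sample to the next.

## 5 Horizon-Independent Pathfollowing Theory

Assumption 3.1 is in force throughout this section. The letter $C$ denotes constants that depend only on the constants of that assumption. The threshold $\delta\le\min(\delta_0,1)$ is decreased finitely many times, and no $C$ depends on it.

For a seed with $D_j=d(\bar r_j,r_{*,j})\le\delta$, set

$$
p^*=R_{\bar r}^{-1}(r_*),\quad c^*=c(r_*),\quad g^*=\nabla\hat f(p^*),\quad
A=D\hat c(p^*),\quad B(y)=\nabla^2\hat L(p^*,y).
$$

Then $D_j/2\le|p^*|_j\le2D_j$. The matrix $DR_{\bar r}(p^*)$ is block diagonal, with singular values in $[1/2,2]$. Hence item 3 holds for $A$ with constant $\gamma/2$. For $y\in\Lambda$ the Lagrangian gradient vanishes, so $B(y)$ is congruent to the Riemannian Hessian through $DR_{\bar r}(p^*)$. Hence item 4 holds for $A$ and $B(y)$ with constant $\alpha/4$.

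### 5.1 Weighted estimates for degenerate linear systems

Call $(B,S)$ a *$K$-coercive pair* if $B$ is symmetric and banded, $S$ is a set of rows, and

$$
\|B\|\le K,\qquad w^\top Bw+K\|A_Sw\|^2\ge K^{-1}\|w\|^2\quad\text{for all }w .
$$

The first lemma uses the exponential conjugation of Combes and Thomas [2]. The conjugation applies here because a diagonal weight preserves rowwise sign conditions.

**Lemma 5.1 (Weighted estimate on a strict set).** *There are $\kappa_0\in(0,1/4]$ and $C_K$, depending only on $K,n,L_0,\gamma$, with the following property. Let $(B,S)$ be $K$-coercive, let $v$ be supported on a strict set, and let $v_i(Aw+u)_i\ge0$ for every row. Then every $3\kappa_0$-slow $\omega$ satisfies*

$$
\|w\|_\omega+\|v\|_\omega\le C_K\bigl(\|Bw+A^\top v\|_\omega+\|u\|_\omega+\|A_Sw\|_\omega\bigr).
$$

*Proof.* Put $a=Bw+A^\top v$. Strictness and the sign condition give

$$
\tfrac\gamma2\|v\|\le\|a\|+K\|w\|,\qquad
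w^\top Bw=w^\top a-v^\top Aw\le\|w\|\,\|a\|+\|v\|\,\|u\| .
$$

Coercivity and Young's inequality yield

$$
\|w\|+\|v\|\le C_0\bigl(\|a\|+\|u\|+\|A_Sw\|\bigr).
\tag{10}
$$

Fix a stage $l$ and $\theta\in(0,1]$. Let $\Omega$ multiply stage $j$ by $e^{-\theta|j-l|}$. Each $X\in\{A,A^\top,A_S,B\}$ is banded and bounded, so

$$
\|X\Omega x-\Omega Xx\|\le C_1\theta\|\Omega x\|\quad\text{for all }x .
$$

The vectors $\Omega w$, $\Omega v$ and $\Omega u+\Omega Aw-A\Omega w$ satisfy the hypotheses placed on $w$, $v$ and $u$. Applying (10) to them gives

$$
\|\Omega w\|+\|\Omega v\|\le C_0\bigl(\|\Omega a\|+\|\Omega u\|+\|\Omega A_Sw\|\bigr)
+3C_0C_1\theta\bigl(\|\Omega w\|+\|\Omega v\|\bigr).
$$

Choose $\theta$ with $3C_0C_1\theta\le1/2$, absorb the last term, and set $\kappa_0=\theta/4$. Every vector $x$ satisfies

$$
|x|_l\le\|\Omega x\|\le\omega_l\|x\|_\omega\sum_{m\in\mathbb Z}e^{-\kappa_0|m|}.
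$$

Dividing by $\omega_l$ and maximizing over $l$ proves the lemma. ∎

The pair $(\mathrm{Id},\varnothing)$ is $1$-coercive. Taking $w=u=0$ gives

$$
\|v\|_\omega\le C\|A^\top v\|_\omega\qquad\text{for $v$ supported on a strict set.}
\tag{11}
$$

For $y\in\Lambda$, apply (11) with a constant weight to $A_E^\top y_E=-g^*-A_I^\top y_I$. This shows $\|y\|_\infty\le C$, and hence $\|B(y)\|\le C$.

A maximal strict subset of $S(y)$ shows that the distance from $w$ to $\ker A_{S(y)}$ is at most $(2/\gamma)\|A_{S(y)}w\|$. Splitting $w$ orthogonally and using item 4 gives

$$
w^\top B(y)w\ge\tfrac\alpha8\|w\|^2-C\|A_{S(y)}w\|^2 .
$$

Thus all pairs $(B(y),S(y))$ with $y\in\Lambda$ are $K$-coercive for one $K\ge1$. We fix this $K$ and its $\kappa_0$, and we take $0\le\kappa\le\kappa_0$.

A difference of two multipliers need not be small, nor supported on a strict set. The next lemma separates its null component by a sign-preserving decomposition of the kind used in [3]. Part (b) shows that the rows carrying this component are controlled by nearby perturbations.

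**Lemma 5.2 (Splitting of a multiplier change).** *Let $\Delta$ be supported on $N$. There is a splitting $\Delta=v+\nu$ with $A^\top\nu=0$, in which $v_i$ and $\nu_i$ lie between $0$ and $\Delta_i$ for $i\in I$. For every $2\kappa_0$-slow $\omega$ it has the following properties.*

*(a) $\|\nu\|_\omega\le C\|\nu_I\|_\omega$.*

*Suppose in addition that*

$$
(Aw+u)_E=0,\qquad \Delta_i(Aw+u)_i\ge0\quad(i\in I).
\tag{12}
$$

*(b) If $i\in I$ and $\nu_i\ne0$, then $|(Aw+u)_i|\le C\|u\|_\omega\,\omega_i$.*

*(c) For every $K$-coercive pair $(B,S)$,*
$$
\|w\|_\omega+\|v\|_\omega\le C\bigl(\|Bw+A^\top\Delta\|_\omega+\|u\|_\omega+\|A_Sw\|_\omega\bigr).
$$

*Proof.* Consider the polyhedron

$$
P=\{x:\ A^\top x=A^\top\Delta,\ \ x_i\in\mathbb R_+\Delta_i\ (i\in I)\}.
$$

It contains $\Delta$. It contains no line, because $E$ is strict. Hence $\Delta=v+\nu$, where $v$ is a convex combination of vertices and $\nu$ is a sum of extreme directions of $P$. The sign assertions follow.

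If $x$ is a vertex, then $E\cup\operatorname{supp}x$ is strict. Otherwise $x$ could be moved in both senses along a null vector of $A^\top$ supported on that set. For the same reason, if $x$ is an extreme direction, every null vector supported on $E\cup\operatorname{supp}x$ is a multiple of $x$. Removing any one inequality row from that set therefore leaves a strict set.

Part (a) is (11) applied to $A_E^\top\nu_E=-A_I^\top\nu_I$. For (c), apply Lemma 5.1 to each vertex and take the convex combination.

For (b), choose an extreme direction $x$ with $|x_i|=1$. Deleting its $i$th entry leaves a vector supported on a strict set. The image of that vector under $A^\top$ is $-x_iA_i^\top$, which is bounded and is supported on stages $j(i)-1$ and $j(i)$. Estimate (11) with the weight $e^{-3\kappa_0|j-j(i)|}$ gives $|x|_j\le Ce^{-3\kappa_0|j-j(i)|}$. By (12), every term of the sum $x^\top(Aw+u)$ is nonnegative. Since $A^\top x=0$,

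$$
|(Aw+u)_i|\le x^\top(Aw+u)=x^\top u
\le C\|u\|_\omega\,\omega_i\sum_je^{-\kappa_0|j-j(i)|}. \qquad ∎
$$

### 5.2 The reset program finds a usable multiplier

Let $s$ be a $\kappa_0$-slow profile with $D+\vartheta\le s\le\delta$. Taylor expansion and the model accuracy give

$$
J-A=O(s),\qquad g-g^*=O(s),\qquad c^0+Jp^*-c^*=O(s^2),
\tag{13}
$$

$$
g+J^\top y+B(y)p^*=O(s^2)\qquad(y\in\Lambda).
\tag{14}
$$

In particular, $J_E$ has full row rank when $\delta$ is small.

**Lemma 5.3 (Reset).** *Program (5) has a unique solution $p^1$. Every multiplier $y^1$ is supported on $N$, and there is $\tilde y\in\Lambda$ with the following properties.*

*(a) $p^1=O(s)$ and $y^1-\tilde y=O(s)$.*

*(b) If $i\in I$ and $\tilde y_i>0$, then $|c^*_i|\le Cs_i^2$.*

*(c) Every $2\kappa_0$-slow $\omega$ satisfies $\|p^*\|_\omega\le C(\|p^1\|_\omega+\|s^2\|_\omega)$.*

*Proof.* The program is feasible and strongly convex. First delete the rows outside $N$. Let $(p^1,y^1)$ be any KKT pair of the reduced program, with $y^1$ extended by zero. Put $w=p^1-p^*$, and split $\Delta=y^1-y^*=v+\nu$ by Lemma 5.2. From (6) and $g^*+A^\top y^*=0$,

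$$
w+A^\top\Delta=-p^*-(g-g^*)-(J-A)^\top y^1,
$$

$$
q-c^*=Aw+u,\qquad u:=(c^0+Jp^*-c^*)+(J-A)w .
$$

For $i\in I$, condition (6) and $0\le y_i^*\le M$ give the first of the inequalities

$$
\Delta_iq_i\ge0,\qquad -\Delta_ic^*_i=-y^1_ic^*_i\ge0,
\tag{15}
$$

and complementarity gives the second. Hence (12) holds.

Since $|\nu_i|\le M$ on $I$, Lemma 5.2(a) gives $\|\nu\|_\infty\le C$. Therefore $\|y^1\|_\infty\le C+\delta\|v\|_s$. Lemma 5.2(c) for the pair $(\mathrm{Id},\varnothing)$, together with (4) and (13), yields

$$
\|w\|_s+\|v\|_s\le C\bigl(1+\delta\|w\|_s+\delta\|v\|_s\bigr).
$$

For small $\delta$ it follows that $w=O(s)$, $v=O(s)$ and $u=O(s^2)$.

Each deleted row has $q_i\le-\epsilon+C\delta<0$. Thus $p^1$ solves the full program. Every multiplier of the full program vanishes on the deleted rows, so the argument above applies to it.

Set $\tilde y=y^*+\nu=y^1-v$. Its inequality entries lie between those of $y^*$ and $y^1$, and $A^\top\nu=0$. Hence $\tilde y\in\Lambda$, and (a) holds.

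If $i\in I$ and $\nu_i\ne0$, then (15) and Lemma 5.2(b) give

$$
|q_i|+|c^*_i|=|q_i-c^*_i|\le Cs_i^2 .
\tag{16}
$$

If $\nu_i=0$ and $\tilde y_i>0$, then $y^*_i>0$ and $c^*_i=0$. This proves (b).

For (c), take $B=B(\tilde y)$ and $S=S(\tilde y)$. Combining (6), (14) and $J^\top v=A^\top\Delta+O(s^2)$ gives

$$
Bw+A^\top\Delta=(B-\mathrm{Id})p^1+O(s^2).
$$

We claim that $|q_i-c_i^*|\le Cs_i^2$ on $S$. The difference vanishes on $E$, and (16) covers the inequalities with $\nu_i\ne0$. For the remaining rows of $S$ we have $y^*_i=\tilde y_i\in[\tau,M/2]$. Then $c^*_i=0$ and $0<y^1_i<M$, so $q_i=0$ by (6). Consequently $A_Sw=O(s^2)$. Lemma 5.2(c) now bounds $\|w\|_\omega$ by $C(\|p^1\|_\omega+\|s^2\|_\omega)$, and $p^*=p^1-w$. ∎

In words, $y^1$ can be far from every KKT multiplier. It is nevertheless close to a vector that satisfies stationarity exactly and is supported on rows that are active up to $O(s^2)$.

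### 5.3 The corrector is a local Newton step

**Lemma 5.4 (Corrector).** *Let $s=\operatorname{env}(D+\vartheta)$ be nonzero, with $s\le\delta$. Then $s/C\le\sigma\le Cs$, program (8) is strongly convex on its feasible set, and*

$$
p^+-p^*=O(s^2),\qquad y^+-y^1=O(s),\qquad y^+_I\ge0 .
$$

*Moreover, $y^+=y^\circ+O(s^2)$, where $g^*+A^\top y^\circ=0$, $y^\circ_I\ge0$, and $|c^*_i|\le Cs_i^2$ whenever $y^\circ_i\ne0$.*

*Proof.* **Stabilization profile.** Lemma 5.3(a) gives $\sigma\le Cs$. Lemma 5.3(c) with $\omega=\sigma+\delta s$ gives $D+\vartheta\le C(\sigma+\delta s)$. The right side is $\kappa$-slow, so it also bounds $s$. Hence $s\le C\sigma$ for small $\delta$.

**Convexity.** Write $B=B(\tilde y)$, $S=S(\tilde y)$ and $Q=Q(y^1)$. By Lemma 5.3(a), $Q-B=O(s)$. For small $\delta$ we also have

$$
S\subseteq E\cup T\subseteq N,\qquad \tilde y_i>0\ \ (i\in T),\qquad \sigma\le K^{-1}.
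$$

Every $p\in\ker J_E$ therefore satisfies

$$
p^\top Qp+\sum_{i\in T}\frac{(J_ip)^2}{\sigma_i}
\ge p^\top Qp+K\|J_Sp\|^2\ge(K^{-1}-C\delta)\|p\|^2 .
$$

The other terms of (8) are convex. Thus (8) is strongly convex on its feasible set, with or without the rows outside $N$.

**Error equations.** Let $(p^+,y^+)$ solve the program without those rows, with $y^+$ extended by zero. Put $w=p^+-p^*$, and split $\Delta=y^+-\tilde y=v+\nu$ by Lemma 5.2. Obtain $\tilde c$ from $c^*$ by setting to zero the inequality entries with $\tilde y_i>0$. Lemma 5.3(b) gives $\tilde c-c^*=O(s^2)$. By (9), (13) and (14),

$$
Bw+A^\top\Delta=O(s^2)-(Q-B)w-(J-A)^\top(v+\nu),
\tag{17}
$$

$$
q^+-\tilde c+\Sigma\Delta=Aw+u,
\tag{18}
$$

where

$$
u=(c^0+Jp^*-\tilde c)+\Sigma(y^1-\tilde y)+(J-A)w=O(s^2)+(J-A)w .
$$

On $E\cup T$ we have $q^+_i=\tilde c_i=0$. On the other rows of $N$,

$$
\Delta_iq^+_i=-\tilde y_iq^+_i\ge0,\qquad -\Delta_i\tilde c_i=-y^+_i\tilde c_i\ge0 .
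$$

Outside $N$ we have $\Delta_i=0$. Each of the three terms on the left of (18) thus has a nonnegative product with $\Delta_i$, and all three vanish on $E$. Hence (12) holds.

**Estimates.** Let $X=\|w\|_{s^2}+\|v\|_{s^2}$, so that $\|u\|_{s^2}\le C(1+\delta X)$. If $i\in I$ and $\nu_i\ne0$, then Lemma 5.2(b) and the signs in (18) give

$$
\sigma_i|\Delta_i|+|\tilde c_i|\le C(1+\delta X)s_i^2 .
\tag{19}
$$

Since $|\nu_i|\le|\Delta_i|$ and $s\le C\sigma$, Lemma 5.2(a) yields $\|\nu\|_s\le C(1+\delta X)$.

Insert this bound in (17) and in the identity $A_Sw=(\Sigma v+\Sigma\nu-u)_S$. Using (4), we obtain

$$
\|Bw+A^\top\Delta\|_{s^2}+\|A_Sw\|_{s^2}\le C(1+\delta X).
$$

Lemma 5.2(c) gives $X\le C(1+\delta X)$, so $X\le C$ for small $\delta$. Thus $w=O(s^2)$, $v=O(s^2)$ and $\nu=O(s)$. It follows that $y^+-y^1=O(s)$. In particular $y^+_i>0$ on $T$, and so $y^+_I\ge0$.

**Conclusion.** A deleted row has $y^1_i=0$ and $c^0_i+J_ip^+\le-\epsilon+C\delta<0$. Its term in (8) vanishes near $p^+$, so $p^+$ solves the full program.

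Finally, set $y^\circ=\tilde y+\nu=y^+-v$. It satisfies stationarity, and its inequality entries lie between those of $\tilde y$ and $y^+$. If such an entry is positive, then $\tilde y_i>0$ or $\nu_i\ne0$. Lemma 5.3(b) or (19) gives $|c^*_i|\le Cs_i^2$. ∎

### 5.4 Tracking recurrence

**Theorem 5.5 (Horizon-independent stagewise RTI estimate).** *Under Assumption 3.1 there are $\kappa_0,\delta,C>0$, depending only on the constants of that assumption, with the following property. Let $0\le\kappa\le\kappa_0$, and let the seed errors $D_j=d(\bar r_j,r_{*,j})$ and the model accuracy satisfy $D_j+\vartheta_j\le\delta$ for all $j$. Then Algorithm 1 is well defined, and its programs are strictly convex on their feasible sets. For every choice of $y^1$ and every stage $j$,*

$$
d(r^+_j,r_{*,j})+\chi_j(r^+,y^+)+|y^+-y^\circ|_j
\le\varepsilon_j:=C\max_l e^{-2\kappa|j-l|}\bigl(D_l^2+\vartheta_l^2\bigr).
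\tag{20}
$$

*Here $y^\circ$ satisfies $\operatorname{grad}L(r_*,y^\circ)=0$ and $y^\circ_I\ge0$, and $y^\circ_i=0$ whenever $c_i(r_*)<-\varepsilon_i$.*

*Proof.* If $D+\vartheta=0$, then Lemma 5.3 applies with arbitrarily small constant $s$. Hence $p^1=0$, and (6) shows that the returned pair is a KKT pair.

Otherwise apply Lemma 5.4, and note that $s_j^2=\max_le^{-2\kappa|j-l|}(D_l+\vartheta_l)^2$. The lemma gives the assertions on $y^\circ$. It also gives the distance bound, since the retraction is $2$-Lipschitz. Because $p^+=O(s)$ and $y^+-y^1=O(s)$, Taylor expansion and (9) yield

$$
\nabla\hat L(p^+,y^+)=g+Q(y^1)p^++J^\top y^++O(s^2)=O(s^2),
$$

$$
\hat c(p^+)=c^0+Jp^++O(s^2)=q^++O(s^2).
$$

We have $q^+_E=0$ and $\min(y^+_I,-q^+_I)=0$. Each block of the Riemannian gradient is at most twice as large as that of the pullback gradient. This proves the residual bound. ∎

In words, a stage is corrected quadratically, and distant stages matter little. The vector $y^\circ$ is an exact KKT multiplier unless some inactive row has slack at most $\varepsilon_i$.

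For $\kappa=\kappa_0$, summing the squares of (20) gives

$$
d(r^+,r_*)\le C\bigl(\|D\|_\infty\,d(\bar r,r_*)+\|\eta\|\bigr).
$$

This implies the primal form of (2) in the product metric, with a constant independent of $H$.

Now consider a sequence of problems, possibly with different horizons, that satisfy Assumption 3.1 with common constants at points $r^k_*$. Let $r^{k+1}$ be the output of Algorithm 1 for the seed $\mathscr S_k(r^k)$ and a model of accuracy $\vartheta^k$. Suppose the shift maps satisfy

$$
d\bigl(\mathscr S_k(r)_j,\mathscr S_k(r')_j\bigr)\le B_S\max_{|l-j|\le1}d(r_l,r'_l).
$$

Set $e^k_j=d(r^k_j,r^k_{*,j})$, $a^k_j=d(\mathscr S_k(r^k_*)_j,r^{k+1}_{*,j})$ and $\eta^k=(\vartheta^k)^2$. Extend these profiles by zero.

**Corollary 5.6 (Tracking through arbitrary active-set changes).** *If $B_S\|e^k\|_\infty+\|a^k+\vartheta^k\|_\infty\le\delta$, then (3) holds. Moreover, there are $\delta_1,C_1>0$, depending only on $B_S$ and the constants of Assumption 3.1, with the following property. If $b\le\delta_1$ is $\kappa$-slow, $e^0\le b$, and $a^k+\vartheta^k\le b$ for all $k$, then $e^k_j\le C_1b_j^2$ for all $j$ and all $k\ge1$.*

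*Proof.* The seed error is at most $B_S\max_{|l-j|\le1}e^k_l+a^k_j$, so (20) gives (3). If $e^k\le b$, then $D+\vartheta^k\le(2B_S+1)b$. For small $\delta_1$, Theorem 5.5 gives $e^{k+1}\le C_1b^2\le b$. Induction completes the proof. ∎

The shift defect $a^k$ can itself be bounded by residuals.

**Corollary 5.7 (Shift defects from residuals).** *There is $\delta_2>0$, depending only on the constants of Assumption 3.1, with the following property. Let $0\le y_i\le M$ for $i\in I$, and let $d(r_j,r_{*,j})\le\delta_2$ and $\chi_j(r,y)\le\delta_2$ for all $j$. Then $d(r_j,r_{*,j})\le C\operatorname{env}(\chi(r,y))_j$.*

*Proof.* Take $\bar r=r\ne r_*$ and the exact Jacobian $J$. For each inequality with $y_i<-c_i(r)$, put $y^1_i=0$ and $c^0_i=c_i(r)$. For every other row, put $y^1_i=y_i$ and $c^0_i=0$. Set $g=-J^\top y^1$.

This model has accuracy $\vartheta=C\operatorname{env}(\chi)^{1/2}$, and $(0,y^1)$ satisfies (6). Apply Lemma 5.3(c) with $s=\operatorname{env}(D)+\vartheta$ and $\omega=\operatorname{env}(\chi)+\delta_2\operatorname{env}(D)$. Since $s^2\le C\omega$, it gives $D\le C\omega$, and hence $\operatorname{env}(D)\le C\omega$. For small $\delta_2$ the second term of $\omega$ is absorbed. ∎

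For example, consider a receding horizon with exact models. Suppose each shifted exact pair meets the hypotheses of Corollary 5.7, with residual at most $h$ away from the last three stages and at most $\zeta$ on them. Then $a^k_j\le b_j:=C(h+\zeta e^{-\kappa(H-j)})$. If $e^0\le b\le\delta_1$, the applied control has error

$$
O\bigl(h^2+\zeta^2e^{-2\kappa H}\bigr).
$$

In the same situation, (2) gives only a multiple of $Hh^2+\zeta^2$.

## 6 Stage Evaluations on a Shrinking Horizon

In the arm experiments of [12], second-order differentiation of the model dominates the time of a feedback step. The weights in (20) allow distant stages to use old derivatives, and this section determines how much can be saved. The count concerns evaluations only. The two QPs still range over the whole horizon.

A *stage evaluation* returns the values and the first two derivatives of the functions of one stage, with respect to $(r_{j-1},r_j,t_j)$, at one point. Standard RTI uses $H(H+1)/2$ of them in a shrinking-horizon run. Let $\log^*H$ be the number of applications of $\log_2$ that bring $H$ to at most $1$.

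All stages are expressed in the retraction charts at the initial plan, and these charts are kept for the whole run. The stage spaces are therefore Euclidean, and the retraction is addition.

**Assumption 6.1 (Shrinking-horizon run).** At sample $k=0,\dots,H-1$, the problem consists of stages $k+1,\dots,H$, with measured $r_k$ and parameters $t^k_j$.

1. These problems satisfy Assumption 3.1 with common constants at points $r^k_*$.
2. Let $x^k_j=(r^k_{*,j-1},r^k_{*,j},t^k_j)$, where $r^k_{*,k}$ is the measurement. Then $\|x^k_j-x^{k-1}_j\|\le h$ for $1\le k<j$.
3. The functions of stage $j$ have $L_0$-Lipschitz second derivatives, jointly in all arguments, within distance $\delta_0$ of $x^0_j$.
4. An initial plan is given, and each of its stages is within $h$ of that of $r^0_*$.

### 6.1 Evaluation schedule

Take $\kappa=\kappa_0$. The *position* of stage $j$ at sample $k$ is $m=j-k$. Define

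$$
m_0=1,\qquad m_{\ell+1}=m_\ell+\lceil e^{\kappa m_\ell}\rceil .
$$

The seed is the initial plan at sample $0$ and the tail of the previous output afterwards. Evaluate every stage at sample $0$. At later samples, evaluate a stage at the current seed only when its position is one of the $m_\ell$. Build the frozen model from the most recent quadratic Taylor polynomials of the stage functions.

**Theorem 6.2 (Second-order tracking with sparse evaluations).** *There are $\delta_3,C_2,\Gamma_0,C>0$, depending only on the constants of Assumption 3.1, with the following property. Let Assumption 6.1 hold with $H^2h\le\delta_3$. Run Algorithm 1 with the schedule above, and with accuracy $C_2h\min\{H,e^{\kappa m}\}$ declared at position $m$. Then*

$$
\|r^k_{k+1}-r^k_{*,k+1}\|\le\Gamma_0h^2\qquad(0\le k<H).
$$

*Each stage is evaluated at most $\log^*H+C$ times. At most that many stages are evaluated at any sample $k\ge1$.*

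*Proof.* The profile $b_m=h\min\{H,e^{\kappa m}\}$ is $\kappa$-slow. If $m_\ell<m<m_{\ell+1}$, the polynomial stored at position $m$ is at most $m_{\ell+1}-m\le e^{\kappa m}$ samples old. At every position its age is therefore at most $b_m/h$.

Assume inductively that every earlier output is within $h$ of its solution in each stage. Every seed up to the present sample is then within $2h$ of its solution in each stage. Hence the expansion point stored at position $m$ is within $8h+b_m\le9b_m$ of the present stage argument.

By Taylor's theorem, the polynomials give values and first derivatives with error $O(b^2)$ and second derivatives with error $O(b)$. The declared accuracy $C_2b$ is thus valid for a suitable $C_2$. Theorem 5.5 bounds the new error at position $m$ by $Cb_m^2\le CH^2h^2$. This is at most $h$ when $\delta_3$ is small, which closes the induction. Position $m=1$ gives the error bound.

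For the count, put $u_\ell=\kappa m_\ell/2$. Then $u_{\ell+1}\ge(\kappa/2)e^{2u_\ell}\ge2^{u_\ell}$ as soon as $e^{u_\ell}\ge2/\kappa$. This happens after a bounded number of steps, since $m_\ell>\ell$. Hence at most $\log^*H+C$ of the $m_\ell$ are at most $H$. ∎

### 6.2 A matching lower bound

A method knows $H$, $h$, the constants, the initial plan, and the measurements and parameters up to the current sample. It learns about the stage functions only through evaluations. It may evaluate them at arbitrary points and parameter values, also before sample $0$. The proof hides a smooth bump from the evaluations, in the manner of [16], and averages over a random parameter path.

**Theorem 6.3 (Optimality of the count).** *There are absolute values of the constants in Assumption 3.1 for which the following holds. For every $\Gamma\ge1$ there are $\delta_\Gamma,C_\Gamma>0$ with this property. Let $0<H^2h\le\delta_\Gamma$. Suppose a deterministic method attains $|r^k_{k+1}-r^k_{*,k+1}|\le\Gamma h^2$ at every sample of every run that satisfies Assumption 6.1 with scalar stages and no constraints. Then it makes at least $H(\log^*H-C_\Gamma)$ stage evaluations on one of these runs.*

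*Proof.* **Base runs.** Take $f_j=\frac12(r_j-r_{j-1}/2)^2$, zero measurements and the zero initial plan. All stages share a scalar parameter $t^k$, with $t^0=0$ and $t^k-t^{k-1}=\pm h/2$. The Hessian is at least $\frac14\mathrm{Id}$, and every solution is zero.

**A necessary evaluation.** Let $1\le m\le j$ and $k=j-m$, and suppose that $\rho_m:=(\Gamma2^m)^{1/2}h\le Hh$. We claim that on every base run, by sample $k$, the method has evaluated stage $j$ at a parameter within $\rho_m$ of $t^k$.

Fix a smooth $\phi$, supported in $(-1,1)^2$, with $\phi(x,0)=x$ for $|x|\le1/2$. Form two further runs by adding

$$
\pm\rho_m^3\,\phi\bigl(r_j/\rho_m,\ (t-t^k)/\rho_m\bigr)
$$

to $f_j$. The added term has gradient $O(\rho_m^2)$, Hessian $O(\rho_m)$ and bounded third derivatives. For small $\delta_\Gamma$ the objective Hessians remain at least $\frac18\mathrm{Id}$. All solutions have norm at most $C\rho_m^2\le C\delta_\Gamma h\le h/8$. Both runs therefore satisfy Assumption 6.1 with absolute constants.

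At sample $k$ the added term equals $\pm\rho_m^2r_j$ for $|r_j|\le\rho_m/2$. Minimizing over the increments gives $r_l-r_{l-1}/2=\mp2^{l-j}\rho_m^2$ for $k<l\le j$, and zero increments afterwards. This point has $|r_j|\le\frac43\rho_m^2<\rho_m/2$, so it is the solution. Its first block is $\mp2^{1-m}\rho_m^2=\mp2\Gamma h^2$.

If the claim failed, the method would receive the same answers on all three runs through sample $k$. It would return the same output on each, and no number is within $\Gamma h^2$ of both $2\Gamma h^2$ and $-2\Gamma h^2$. This proves the claim.

**Counting.** Choose the parameter increments independently and uniformly. For an integer $\beta\ge4\Gamma$, let $\mu_0=1$ and $\mu_{\ell+1}=\beta^{\mu_\ell}$. Fix a stage $j$, and let $\ell_*$ be the largest index with $\mu_{\ell_*}\le j$. For $\ell<\ell_*$, let $Z_\ell$ count the evaluations of stage $j$ made while its position is in $[\mu_\ell,\mu_{\ell+1})$. Let $Z_{\ell_*}$ count all earlier ones.

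For $\ell<\ell_*$ the claim applies with $m=\mu_\ell$, because $\rho_{\mu_\ell}\le\mu_{\ell+1}h\le Hh$. An evaluation counted in $Z_{\ell'}$, with $\ell'>\ell$, is chosen at least $\mu_{\ell'}/2$ samples before sample $j-\mu_\ell$. A simple random walk of $z$ steps takes any given value with probability at most $z^{-1/2}$. Conditionally on the past, that evaluation therefore lies within $\rho_{\mu_\ell}$ of $t^{j-\mu_\ell}$ with probability at most

$$
\pi_{\ell\ell'}=C\bigl(\Gamma2^{\mu_\ell}/\mu_{\ell'}\bigr)^{1/2}.
$$

Taking expectations in the claim gives

$$
1\le\mathbb EZ_\ell+\sum_{\ell'>\ell}\pi_{\ell\ell'}\,\mathbb EZ_{\ell'}\qquad(\ell<\ell_*).
\tag{21}
$$

Put $\Pi_{\ell'}=\sum_{\ell<\ell'}\pi_{\ell\ell'}$, so that $\Pi_0=0$. For $\ell'\ge1$ we have $\mu_{\ell'-1}\ge\ell'$. If $\beta$ is large in terms of $\Gamma$, then

$$
\Pi_{\ell'}\le C\Gamma^{1/2}(2/\beta)^{\mu_{\ell'-1}/2}\le2^{-\ell'}.
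$$

Multiply (21) by $1-\Pi_\ell$ and sum over $\ell<\ell_*$. The coefficient of each $\mathbb EZ_{\ell'}$ is at most $(1-\Pi_{\ell'})+\Pi_{\ell'}=1$. Hence the expected number of evaluations of stage $j$ is at least $\ell_*-1$.

The numbers $u_\ell=2\mu_\ell\log_2\beta$ satisfy $u_{\ell+1}\le2^{u_\ell}$, and $j<u_{\ell_*+1}$. Thus $\ell_*\ge\log^*j-C_\Gamma$. Finally, $\log^*j\ge\log^*H-1$ for $j\ge\log_2H$. Summing over $j$ and enlarging $C_\Gamma$, the expected total is at least $H(\log^*H-C_\Gamma)$. Some parameter path attains this number. ∎

## 7 Conclusion

This paper proves a stagewise quadratic recurrence for Riemannian real-time iteration under Assumption 3.1, with constants independent of the number of stages. The recurrence holds through multiplier jumps and through any number of active-set changes, and it uses no hypothesis on the behavior of the algorithm. On shrinking horizons with $H^2h$ small, it leads to an evaluation schedule whose average cost per sample is optimal among deterministic methods, up to an additive constant.

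Several limitations remain. The results are local, and $M$, $\tau$ and $\kappa$ must be chosen in accordance with Assumption 3.1. The constants of that assumption may deteriorate when the time mesh is refined. The number of QP pivots and the stability of the closed loop are not analyzed, and no numerical experiments are reported.
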